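# Sustaining Tier Balancing: Equality Between Groups Can Force Polarization Within Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-term fairness goal has to be kept as well as reached. *Tier Balancing* (Tang et al., 2023) asks that a latent tier $H\in(0,1]$, updated multiplicatively by decisions and outcomes, be independent of the protected feature. We ask what it costs to keep this independence when groups differ in their sensitivity $\alpha$ to decisions. If the sensitivities fill an interval, however short, we prove that every policy sustaining balance drives the population to the two ends of the tier scale. When only decisions move the tier, we determine the cost sharply. For finitely many generic groups, the narrowest band in which balance can be sustained below the top tier has top-to-bottom ratio $\prod_g\frac{1+\alpha_g}{1-\alpha_g}$. For sensitivities filling $[\bar\alpha/2,\bar\alpha]$, the largest value of $\mathbb E[H(1-H)]$ sustainable with imbalance $\varepsilon$ is $\varepsilon^{\theta+o(1)}$, where $\theta=\frac2\pi\arctan\big(\frac1\pi\operatorname{artanh}\bar\alpha\big)$.

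## 1 Introduction

Decisions change the population on which later decisions are made (Liu et al., 2018). This continues after the groups have become equal, because each further approval or denial moves someone's standing. An equal state is therefore a long-term solution only if some policy can hold the population in it.

Long-term equality has been formulated in several ways: as equal qualification rates (Mouzannar et al., 2019; Zhang et al., 2020), as close mean scores (Jabbari & Wang, 2026), and as a fair stationary distribution of a Markov chain (Rateike et al., 2024). *Tier Balancing* (Tang et al., 2023) requires the whole distribution of a latent causal factor, the tier, to be the same in every group.

Tang et al. mainly study whether balance can be approached. On keeping it, their Proposition B.1 states that *Demographic Parity* suffices. In their model a decision has the same proportional effect in every group. However, a loan or a refusal may matter more to groups with fewer alternatives. We keep their update rule, let its decision parameter depend on the group, and ask: **which tier distributions can be kept balanced?** Our contributions are the following:

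- For finitely many groups whose tiers are moved only by decisions, we find the narrowest band of tiers in which balance can be sustained. An arbitrarily small generic difference between two sensitivities essentially squares its top-to-bottom ratio.
- For sensitivities that fill an interval, and for any strength of the outcome's effect, we prove that sustained balance empties the middle of the tier scale. This holds even for policies that observe the latent tier.
- When only decisions move the tier, we find the sharp exponent in the trade-off between imbalance and polarization.

## 2 Problem Setup

In this section, we describe the dynamics (Section 2.1) and define sustained balance (Section 2.2). Related works are discussed further in Appendix A.

### 2.1 Tier Dynamics with Group-Specific Sensitivities

An individual has a fixed protected feature $A$, whose values $g$ we call groups. There may be finitely many groups or a continuum. At time $t=0,1,\dots$ the individual has a tier $H_t\in(0,1]$, receives a decision $D_t\in\{0,1\}$, and has an outcome $Y_t\in\{0,1\}$.

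**Assumption 2.1 (Multiplicative update).** There are *sensitivities* $\alpha_g\in(0,\frac12)$ and a parameter $\beta\in[0,\frac12)$ such that
$$H_{t+1}=\min\big\{1,\ H_t\,[1+\alpha_A(2D_t-1)+\beta(2Y_t-1)]\big\},\qquad P(Y_t=1\mid A,H_t,D_t)=H_t. \tag{1}$$

This is Assumption 3.3 of Tang et al. with $\alpha_D=\alpha_A$ and $\alpha_Y=\beta$. The second condition says that a decision carries no information about the current outcome beyond the tier. Otherwise the policy is arbitrary: it may be randomized, vary in time, and use the group, the history and the tier. A *process* is a choice of initial laws and a policy.

We often work with the *depth* $Z=-\log H\in[0,\infty)$, and identify laws of $H$ with laws of $Z$.

### 2.2 The Notion of Sustained Tier Balancing

We compare two laws by their smallest expected relative gap over all couplings:
$$W(\mu,\tilde\mu)=\min\mathbb E\,\frac{|H-\tilde H|}{\max\{H,\tilde H\}}=\min\mathbb E\big[1-e^{-|Z-\tilde Z|}\big].$$
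This Wasserstein metric is at most the total variation distance. If a function $\varphi$ of the depth is bounded by $B$ and $B$-Lipschitz, then $\min\{2,x\}\le3(1-e^{-x})$ gives
$$\Big|\int\varphi\,d\mu-\int\varphi\,d\tilde\mu\Big|\le 3B\,W(\mu,\tilde\mu). \tag{2}$$

**Definition 2.2 (Sustained Tier Balancing).** Let $\mu_t^g$ and $\mu_t$ be the laws of $H_t$ in group $g$ and in the population. A process is *$(\varepsilon,T)$-balanced* if $W(\mu_t^g,\mu_t)\le\varepsilon$ for all $g$ and all $t<T$.

For $\varepsilon=0$ this means $H_t\perp A$ at each of these steps. We measure polarization by the *middle mass*
$$V(\mu)=\int h(1-h)\,d\mu,\qquad V_T=\frac1T\sum_{t<T}V(\mu_t).$$
It is small exactly when nearly all tiers are close to $0$ or to $1$.

A large middle mass is easy to keep. For $\beta=0$, approving exactly when $H_t<\frac12$ keeps tiers that start in $[\frac14,\frac34]$ inside that band, whatever the sensitivities. If the sensitivities are equal, the same rule preserves exact balance. The costs found below thus come from requiring balance between groups that respond differently.

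## 3 Characterizing Sustained Tier Balancing

In this section, we reduce the multi-step problem to a one-step problem (Section 3.1) and examine the case $\beta=0$ (Section 3.2). All propositions and theorems are proved in Appendix C.

### 3.1 Reduction to One Step

A *splitting* of a finite measure $\mu$ on depths is a decomposition $\mu=\mu^++\mu^-$ into nonnegative approved and denied parts.

**Definition 3.1 (Holdable measure).** A measure $\mu$ is *holdable at $\alpha$* if some splitting, followed by update (1) with sensitivity $\alpha$, returns $\mu$. The *defect* $\delta_\alpha(\mu)$ of a law $\mu$ is the infimum, over splittings, of the $W$-distance between $\mu$ and the updated law.

A holdable law is kept forever by approving with probability $d\mu^+/d\mu$. Conversely, every balanced process yields a law that all groups can nearly hold.

**Proposition 3.2.**

1. *For an $(\varepsilon,T)$-balanced process, the law $\bar\mu=\frac1T\sum_{t<T}\mu_t$ has $V(\bar\mu)=V_T$, and for all $g$ and $\alpha\in(0,\frac12)$,*
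$$\delta_\alpha(\bar\mu)\le3\varepsilon+\frac1T+\frac{|\alpha-\alpha_g|}{1/2-\beta}.$$
2. *Suppose laws $\mu_n$ converge vaguely on $[0,\infty)$ to $\mu$. Then $V(\mu_n)\to V(\mu)$, and $\mu$ is holdable at every $\alpha$ for which $\delta_\alpha(\mu_n)\to0$.*

Approved mass at depth $0$ stays there. Subtracting it gives the following.

**Fact 3.3.** If $\mu$ is held by a splitting with $\mu^-\{0\}=0$, then its restriction to $(0,\infty)$ is holdable, and the update of this restriction never reaches the cap.

### 3.2 When Only Decisions Move the Tier

Let $\beta=0$, which is the regime of the possibility theorem of Tang et al. (their Theorem 4.3). Approval sends $Z$ to $(Z-a)_+$ and denial sends it to $Z+b$, where
$$a=\log(1+\alpha),\qquad b=-\log(1-\alpha),\qquad L:=a+b=2\operatorname{artanh}\alpha.$$
The ratio $b/L=\frac12+\frac1L\log\cosh\frac L2$ has a positive derivative in $\alpha$, by strict convexity of $\log\cosh$.

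Away from the cap, the two decisions lead to depths that differ by exactly $L$. Hence the policy has no control over the depth modulo $L$.

**Proposition 3.4.** *Let $\beta=0$.*

1. *If $S\ge0$ and $U\sim\mathrm{Unif}(0,L)$ are independent, the law of $S+U$ is holdable at $\alpha$.*
2. *If $\nu$ is holdable at $\alpha$, $\nu\{0\}=0$, and $b/L$ is irrational, then $\int e^{-2\pi ikz/L}d\nu=0$ for all integers $k\ne0$. That is, $\nu$ is uniform modulo $L$.*

A balanced law must meet this constraint for every group's period at once.

## 4 The Cost of Sustaining Tier Balancing

In this section, we first consider finitely many groups. We then give an impossibility result for a range of sensitivities, and finally quantify what a tolerance recovers.

### 4.1 The Exact Cost for Finitely Many Groups

Call the sensitivities of $m$ groups *generic* if the $2m$ numbers $a_g,b_g$ are linearly independent over $\mathbb Q$. Almost every choice is generic.

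**Theorem 4.1.** *Let $\beta=0$, and let $m\ge2$ groups have generic sensitivities. Fix $0<h_-<h_+\le1$ and put*
$$R=\prod_{g=1}^m\frac{1+\alpha_g}{1-\alpha_g}.$$

1. *If $h_+/h_-\ge R$, there is a stationary process with $H_t\perp A$ and $h_-<H_t<h_+$ for all $t$.*
2. *If $h_+/h_-<R$, then $V_T\to0$ as $\varepsilon+1/T\to0$, uniformly over $(\varepsilon,T)$-balanced processes with tiers in $[h_-,h_+]$.*
3. *If a process with tiers in $[h_-,1]$ satisfies $H_t\perp A$ and $D_t\perp A$ for all $t$, then $V_T\to0$ as $T\to\infty$.*

Without balance, a band of ratio $\max_g\frac{1+\alpha_g}{1-\alpha_g}$ accommodates every group. Balance replaces this maximum by a product, however close the sensitivities are. By part 3, combining balance with Demographic Parity and a floor on tiers forces almost everyone to the top.

### 4.2 The General Impossibility of Sustaining Intermediate Tiers

With finitely many groups, a wide enough band suffices. For a range of sensitivities no distribution with intermediate tiers does, even one of unbounded depth. Say that the sensitivities are *$\gamma$-dense* in $I$ if every point of $I$ is within $\gamma$ of some $\alpha_g$.

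**Theorem 4.2.** *Fix any $\beta\in[0,\frac12)$ and any interval $I\subset(0,\frac12)$ of positive length.*

1. *A finite measure that is holdable at every $\alpha\in I$ is concentrated on the top tier $H=1$.*
2. *$V_T\to0$ as $\varepsilon+1/T+\gamma\to0$, uniformly over $(\varepsilon,T)$-balanced processes whose sensitivities are $\gamma$-dense in $I$.*

The theorem allows each group its own policy and makes no assumption on the initial laws. Part 2 also covers large finite families of groups, such as intersectional ones.

For $\beta>0$, the decision's effect on the depth depends on the outcome, whose probability depends on the tier. The modular constraint of Section 3.2 is then lost. We show instead that a commonly holdable law would have a real-analytic density across the edge of its own support.

### 4.3 The Sharp Trade-off Between Balance and Polarization

**Theorem 4.3.** *Let $\beta=0$ and $\bar\alpha\in(0,\frac12)$. Put*
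$$\theta=\frac2\pi\arctan\Big(\frac{\operatorname{artanh}\bar\alpha}{\pi}\Big),$$
*and fix $\eta\in(0,\theta)$.*

1. *If the sensitivities are $\gamma$-dense in $[\bar\alpha/2,\bar\alpha]$, every $(\varepsilon,T)$-balanced process satisfies*
$$V_T\le C_{\bar\alpha,\eta}\,(\varepsilon+1/T+\gamma)^{\theta-\eta}.$$
2. *If all sensitivities are at most $\bar\alpha$, then for all small $\varepsilon$ there is a stationary process whose group laws are within total variation $\varepsilon$ of each other and all have middle mass at least $\varepsilon^{\theta+\eta}$.*

Thus, for sensitivities filling $[\bar\alpha/2,\bar\alpha]$, the best sustainable middle mass is $\varepsilon^{\theta+o(1)}$. This holds for every measure of imbalance between $W$ and total variation. The exponent is the harmonic measure, seen from $1$ in the right half-plane, of the frequencies $|\xi|\ge2\pi/L(\bar\alpha)$ that some group cannot control.

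## 5 Numerical Illustration

The following values are computed from the formulas above.

The sensitivities $0.1$ and $0.3$ are generic, since each of $11/10$, $10/9$, $13/10$ and $10/7$ involves a prime absent from the others. Separately, these groups need bands of ratio $1.22$ and $1.86$. Kept balanced, they need $143/63\approx2.27$, and their approval rates $b/L$ are $52.5\%$ and $57.6\%$.

Eight groups with sensitivity exactly $0.3$ need ratio $1.86$. After an arbitrarily small generic perturbation they need about $(13/7)^8\approx142$.

The exponent $\theta$ is small. It is about $0.063$ for $\bar\alpha=0.3$ and always below $0.111$. So although exact balance leaves no middle mass, the optimum decays slowly as the tolerance shrinks.

## 6 Conclusion and Future Work

When groups respond differently to decisions, keeping them equal restricts the distribution they share. With finitely many generic groups and $\beta=0$, a distribution below the top tier must be wide. With a range of sensitivities it must polarize, and for $\beta=0$ we have found the exact exponent. These results favor stating Tier Balancing with an explicit tolerance. The sharp rate and the narrowest band for $\beta>0$ remain open.

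## A Detailed Discussions on Related Works

### A.1 Long-term Fairness

Zhang et al. (2020) allow group-specific transitions and analyze the equilibria of statically fair policies. Their state is binary, so equality is a single scalar equation. Jabbari & Wang (2026) reduce a gap in means by moving scores to their maximum.

The closest formulation is that of Rateike et al. (2024). They seek policies with a fair stationary distribution, compute them on finite state spaces, and note that a solution may not exist. Holdability is their stationarity requirement. For the tier dynamics, we identify an obstruction to a common stationary law and quantify it over all time-varying policies.

### A.2 Mathematical Sources

A density that is uniform modulo $L$ *tiles* the line with $L\mathbb Z$. The convolution construction and the zero count in Theorem 4.1 come from work on simultaneous tiling (Kolountzakis & Wolff, 1999; Kolountzakis & Papageorgiou, 2021; see also Etkind & Lev, 2022). What that theorem adds is the reduction from controlled dynamics and the treatment of the cap.

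Theorem 4.2 uses two known ideas: averaging a functional equation over a parameter to gain regularity (see Járai, 2005), and deducing support theorems from analyticity (as in Boman & Quinto, 1987). The upper bound in Theorem 4.3 builds on the classical harmonic-measure estimate (see Havin & Jöricke, 1994). The matching construction uses the regular Coulomb wave function and a Sturm comparison as in Makai (1952).

## B Potential Limitations

The impossibility results use the exact form of (1), and we make no claim for updates with additional shocks. For $\beta>0$ they do not cover rules that see the current outcome before deciding.

The constructions choose the initial laws and let the policy observe the tier. They show that our bounds cannot be improved, but we do not show that they can be implemented from noisy features.

## C Proof of Results

Each theorem's proof is preceded by a sketch. We write $Z'$ for the updated depth. The positive constants $c,C$ may change from line to line.

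### C.1 Proof for Proposition 3.2

*Part 1.* The identity $V(\bar\mu)=V_T$ is linearity. Let $\tau$ be an independent uniform time in $\{0,\dots,T-1\}$, and work within group $g$. The laws of $Z_\tau$ and $Z_{\tau+1}$ are within total variation $1/T$. By convexity of $W$, we can couple $\tilde Z\sim\bar\mu$ to $Z_\tau$ with expected relative gap at most $\varepsilon$.

Give $\tilde Z$ the decision $D_\tau$ and the sensitivity $\alpha$, and draw both outcomes from one fresh uniform variable. The outcomes differ with probability $\mathbb E|H_\tau-\tilde H|\le\varepsilon$. If they agree, the gap grows by at most $|\alpha-\alpha_g|/(\frac12-\beta)$, since all multipliers exceed $\frac12-\beta$. The triangle inequality through the laws of $Z_\tau$ and $Z_{\tau+1}$ gives the bound.

*Part 2.* The function $e^{-z}(1-e^{-z})$ is continuous and vanishes at infinity, so $V(\mu_n)\to V(\mu)$.

Choose splittings of $\mu_n$ whose errors tend to $0$. Along a subsequence they converge vaguely to a splitting of $\mu$. Let $\varphi$ be Lipschitz with compact support. Both functions $z\mapsto\mathbb E[\varphi(Z')\mid Z=z,D=d]$ are continuous with compact support. Passing to the limit in (2), $\varphi$ has the same integral under $\mu$ and under its update. ∎

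### C.2 Proof for Proposition 3.4

For part 1, approve exactly when $U>a$. This leaves $S$ fixed and replaces $U$ by $(U+b)\bmod L$, which is again uniform and independent of $S$.

For part 2, the cap is never reached because $\nu\{0\}=0$. Both decisions then multiply $e^{-2\pi ikZ/L}$ by the same number $e^{-2\pi ikb/L}\neq1$. The integral is unchanged by the update, so it vanishes. ∎

### C.3 Proof for Theorem 4.1

*Proof (sketch).* Nobody at the top can be denied, since that creates an atom which another group cannot hold. The remaining mass is uniform modulo every $L_g$, and counting zeros of its Fourier transform bounds its width.

*Proof (full).* For part 1, take $Z=-\log h_++U_1+\dots+U_m$ with independent $U_g\sim\mathrm{Unif}(0,L_g)$. Every group can hold this law by Proposition 3.4, and $\sum_gL_g=\log R$.

Now let $\mu$ be any law holdable by all groups. Suppose group $g$ denies positive mass at depth $0$, so that $\mu\{b_g\}>0$. For another group $g'$, let $\Gamma=b_g+\mathbb Za_{g'}+\mathbb Zb_{g'}$. By genericity, $0\notin\Gamma$. Hence, under the update of $g'$, $Z'\in\Gamma$ implies $Z\in\Gamma$. These two events have equal probability, so they coincide almost surely.

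Thus $\mu|_\Gamma$ is a nonzero atomic measure holdable at $\alpha_{g'}$, contradicting Proposition 3.4(2). Fact 3.3 therefore applies to every group, and $\nu=\mu|_{(0,\infty)}$ is uniform modulo every $L_g$.

Suppose $\nu\neq0$ is supported in an interval of length $\Delta$ and center $z_c$. The entire function $F(\zeta)=\int e^{-i\zeta(z-z_c)}d\nu/\|\nu\|$ satisfies $F(0)=1$ and $|F(\zeta)|\le e^{\Delta|\operatorname{Im}\zeta|/2}$. It vanishes on the disjoint sets $\frac{2\pi}{L_g}\mathbb Z\setminus\{0\}$. So the number $n(x)$ of its zeros in $|\zeta|\le x$ is at least $\frac x\pi\sum_gL_g-2m$. Jensen's formula gives
$$\int_0^X\frac{n(x)}x\,dx\le\frac{\Delta X}\pi .$$
Letting $X\to\infty$ yields $\Delta\ge\log R$.

If part 2 failed, Proposition 3.2 would give a commonly holdable law on $[h_-,h_+]$ with $\nu\ne0$. We have just excluded this.

For part 3, take any subsequential limit $\mu$ of the time averages, along which each group's averaged splitting also converges. As in C.1, these splittings hold $\mu$. They all approve the same total mass. Since the mean of $\nu$ is preserved, group $g$ approves mass $\mu\{0\}+\|\nu\|\,b_g/L_g$. The ratios $b_g/L_g$ are distinct, so $\nu=0$. ∎

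### C.4 Proof for Theorem 4.2

*Proof (sketch).* We eliminate the policy from the stationarity equation by a convergent series. Near the highest occupied tier below the cap, this writes the measure as a sum of its own translates, all of which move with $\alpha$. Averaging over $\alpha$ gives an analytic density, which cannot vanish on one side only.

*Proof (full).* If part 2 failed, Proposition 3.2 and vague compactness would give a measure with $V>0$ that is holdable at every $\alpha\in I$. So it suffices to prove part 1. Let $\mu$ be holdable throughout $I$, and suppose $\nu=\mu|_{(0,\infty)}\ne0$.

First suppose $I$ contains some $\alpha<\beta$. The normalized $\mu$ is stationary for a Markov chain in which $Y=0$ increases the depth by at least $c_0=-\log(1+\alpha-\beta)>0$. From a depth $z>0$, all outcomes are $0$ with probability at least $\prod_{j\ge0}(1-e^{-z-jc_0})>0$. Then $Z_t\to\infty$ with positive probability, contradicting stationarity.

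Otherwise, fix an interior point $\alpha_*>\beta$ of $I$ and work near it.

**Step 1: the stationarity equation.** For $y\in\{0,1\}$ put
$$a_y=\log(1+\alpha+\beta(2y-1)),\qquad b_y=-\log(1-\alpha+\beta(2y-1)),\qquad d=b_0-b_1 .$$
Let $p(z)=e^{-z}$, $q=1-p$ and $r=p/q$. If $\beta=0$, the outcome is irrelevant; we then take $p=r=0$ and $q=1$ instead, and omit $d$.

Call $a_0,\ a_1,\ b_0,\ b_0+a_0,\ b_0+a_1,\ d$ the *basic shifts*. At $\alpha_*$ each is positive and has positive derivative. For $d$, the derivative is $\frac1{1-\alpha-\beta}-\frac1{1-\alpha+\beta}$.

Choose $\kappa,\ell>0$ so that $I_*=[\alpha_*-\ell,\alpha_*+\ell]\subset I$ and $b_1\ge2\kappa$ on $I_*$. Choose them also so that every basic shift $s$ is holomorphic on the disc $\mathbb D=\{|\alpha-\alpha_*|<2\ell\}$, with
$$\operatorname{Re}s(\alpha)\ge2\kappa,\qquad|s'(\alpha)-s'(\alpha_*)|\le\tfrac12s'(\alpha_*). \tag{3}$$

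Mass denied at depth $0$ lands at $b_1(\alpha)$, and $\mu$ has countably many atoms. So Fact 3.3 applies for all but countably many $\alpha\in I_*$. Define translation of measures by $(S_x\nu)(B)=\nu(B+x)$. For these $\alpha$ there is a splitting such that, on $\mathbb R$,
$$\nu=S_{-b_0}(q\nu^-)+S_{-b_1}(p\nu^-)+S_{a_0}(q\nu^+)+S_{a_1}(p\nu^+). \tag{4}$$

**Step 2: eliminating the policy.** Put $\sigma=q\nu^+$. Applying $S_{b_0}$ to (4) and substituting $\nu^-=\nu-\nu^+$ gives $\sigma=\mathsf F\nu+\mathsf R\sigma$, where
$$\mathsf F\nu=q\nu+S_d(p\nu)-S_{b_0}\nu,\qquad\mathsf R\sigma=S_{b_0+a_0}\sigma+S_{b_0+a_1}(r\sigma)-S_d(r\sigma).$$
Let $z_0=\min\operatorname{supp}\nu\ge0$ and $J=(z_0-\kappa,z_0+\kappa)$. The denied terms of (4) vanish on $J$. So on $J$ we have $\nu=\mathsf E\sigma:=S_{a_0}\sigma+S_{a_1}(r\sigma)$, and by iteration
$$\nu=\sum_{n<N}\mathsf E\mathsf R^n\mathsf F\nu+\mathsf E\mathsf R^N\sigma .$$

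Using $S_x(f\nu)=f(\cdot+x)S_x\nu$, expand
$$\mathsf E\mathsf R^n\mathsf F\nu=\sum_{w\in\mathcal W_n}C_w(z,\alpha)\,S_{t_w(\alpha)}\nu .$$
Here $w$ selects one term of each operator, and $t_w$ is a sum of $n+1$ or $n+2$ basic shifts.

A factor $r$ from the $j$-th operator is evaluated at $z$ plus $j$ basic shifts. For complex $|z-z_0|<\kappa$ and $\alpha\in\mathbb D$, this argument has real part at least $j\kappa$, so $|r|\le1/(e^{j\kappa}-1)$. The three coefficients from $\mathsf F$ have moduli summing to at most $4$. Hence each $C_w$ is holomorphic on this polydisc, and the sup norms there satisfy
$$\sum_{w\in\mathcal W_n}\|C_w\|_\infty\le C_0:=4\prod_{j\ge1}\Big(1+\frac2{e^{j\kappa}-1}\Big)<\infty. \tag{5}$$

The same estimate and $0\le\sigma\le\nu$ give $|\mathsf E\mathsf R^N\sigma|(J)\le C_0\,\nu([N\kappa,\infty))\to0$. Therefore, for almost every $\alpha\in I_*$,
$$\nu=\sum_{n\ge0}\sum_{w\in\mathcal W_n}C_w(\cdot,\alpha)\,S_{t_w(\alpha)}\nu\quad\text{on }J. \tag{6}$$
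The series converges in total variation, uniformly in $\alpha$, and no longer involves the policy.

**Step 3: averaging over $\alpha$.** Fix $k\ge0$. Let $\chi_k$ be the probability density on $I_*$ proportional to $(1-(\alpha-\alpha_*)^2/\ell^2)^{k+1}$. This polynomial is bounded by $C^{k+1}$ on $\mathbb D$.

Average (6) against $\chi_k$, and in each term change variables from $\alpha$ to $z=y-t_w(\alpha)$. On $J$, the term $w$ becomes the density $\int K_w(z,y)\,\nu(dy)$, where
$$K_w(z,y)=\frac{\chi_k(\alpha)\,C_w(z,\alpha)}{t_w'(\alpha)}\bigg|_{\alpha=t_w^{-1}(y-z)}$$
if $y-z\in t_w(I_*)$, and $K_w=0$ otherwise. Since $\chi_k$ vanishes to order $k+1$ at the endpoints, $K_w$ is $C^k$ in $z$.

By (3), $|t_w'/t_w'(\alpha_*)-1|\le\frac12$ on $\mathbb D$. So $t_w$ is injective there, and $|t_w'|\ge c(n+1)$. Its inverse is holomorphic on the disc of radius $\ell\,t_w'(\alpha_*)/2$ about each point of $t_w(I_*)$.

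Cauchy's estimate thus applies in $z$, with a radius $\varrho>0$ independent of $w,n,k$. For real $|z-z_0|<\kappa/2$ and $j\le k$,
$$|\partial_z^jK_w(z,y)|\le j!\,\varrho^{-j}C^{k+1}\,\frac{\|C_w\|_\infty}{n+1}\,\mathbf 1\{2\kappa(n+1)\le y-z\le C(n+1)\}.$$
Sum over $w$ using (5). The sum of $1/(n+1)$ over the $n$ allowed by the indicator is bounded uniformly in $y-z$.

Differentiating under the integral, $\nu$ has a $C^k$ density $f$ on $|z-z_0|<\kappa/2$, with $|f^{(k)}|\le C^{k+1}k!$. This holds for every $k$ with the same $C$, so $f$ is real-analytic. It vanishes to the left of $z_0$, and hence near $z_0$. This contradicts $z_0\in\operatorname{supp}\nu$. ∎

### C.5 Proof for Theorem 4.3

*Proof (sketch).* Let $\bar L=L(\bar\alpha)$ and $\Omega=2\pi/\bar L$. Every frequency above $\Omega$ is uncontrollable for some sensitivity. After the top tier is removed, the Laplace transform of the depth must be small at these frequencies, and harmonic measure transfers this to the middle mass. A bootstrap controls the flow through the cap. For the converse, we modify the extremal function of this estimate until it is nonnegative and has a uniform factor of the required length.

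*Proof (full) of part 1.* Let $I=[\bar\alpha/2,\bar\alpha]$, $\mu=\bar\mu$ and $\delta=4(\varepsilon+1/T+\gamma)$. By Proposition 3.2, $\delta_\alpha(\mu)<\delta$ on $I$. We may assume that $\delta$ is small, so that $\rho=\delta^\eta<\frac12\min_Ia$. Define
$$\psi(z)=(1-|z|/\rho)_+,\qquad m_0=\int\psi\,d\mu,\qquad\Phi(s)=\int e^{-sz}d\mu-m_0,$$
$$\mathcal E_\alpha=\mu\big((b-\rho,b+\rho)\big)+\delta/\rho .$$

**Step 1: the cap.** Fix $\alpha\in I$. Take $(Z,D)$ with $Z\sim\mu$ and the law of $Z'$ within $\delta$ of $\mu$. Let $\mathcal B=\{D=1,Z\le a\}=\{Z'=0\}$. Applying (2) to $\psi(\cdot-b)$ and to $\psi$ gives
$$\mathbb E[(1-D)\psi(Z)]\le\mathbb E\psi(Z'-b)\le3\mathcal E_\alpha,\qquad P(\mathcal B)\le\mathbb E\psi(Z')\le m_0+3\mathcal E_\alpha .$$
Also $m_0=\mathbb E[\mathbf 1_{\mathcal B}\psi(Z)]+\mathbb E[(1-D)\psi(Z)]$. Therefore
$$|P(\mathcal B)-m_0|\le3\mathcal E_\alpha,\qquad\mathbb E[\mathbf 1_{\mathcal B}(1-\psi(Z))]\le6\mathcal E_\alpha. \tag{7}$$

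**Step 2: uncontrollable frequencies.** Let $\xi=2\pi k/L$ with $k\ge1$ an integer; note that $\xi>1$. Outside $\mathcal B$ we have $Z'\equiv Z+b\pmod L$, so
$$\mathbb Ee^{-i\xi Z'}-P(\mathcal B)=e^{-i\xi b}\big(\mathbb Ee^{-i\xi Z}-\mathbb E[\mathbf 1_{\mathcal B}e^{-i\xi Z}]\big).$$
For $z\ge0$ we have $|1-e^{-i\xi z}|\le(2+\xi)(1-\psi(z))$. With (2) and (7), this shows that the left side and the bracket both equal $\Phi(i\xi)+O(\xi\mathcal E_\alpha)$. Hence
$$|\Phi(i\xi)|\le\frac{C\,\xi\,\mathcal E_\alpha}{|\sin(\pi kb/L)|}. \tag{8}$$

**Step 3: harmonic measure.** By convexity, $L(\bar\alpha/2)\le\bar L/2$. So for $k=1,2,4,\dots$, each $\xi\in[k\Omega,2k\Omega)$ equals $2\pi k/L(\alpha)$ for a unique $\alpha\in I$. Negative frequencies follow by conjugation.

The function $\Phi$ is holomorphic in the right half-plane, continuous up to the boundary, and bounded by $2$. For $x>0$ it therefore satisfies the Poisson inequality
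$$\log|\Phi(x)|\le\int_{\mathbb R}\log|\Phi(i\xi)|\,P_x(\xi)\,d\xi,\qquad P_x(\xi)=\frac{x}{\pi(x^2+\xi^2)}.$$
The set $|\xi|\ge\Omega$ has $P_x$-mass $\theta_x=\frac2\pi\arctan(x/\Omega)$, and $\theta_1=\theta$.

On the block $[k\Omega,2k\Omega)$ we have $P_x\,d\xi\le C_xk^{-1}d\alpha$. Since $b/L$ has positive derivative, $\int_I\log\big(1/|\sin(\pi kb/L)|\big)\,d\alpha$ is bounded uniformly in $k$. Summing over dyadic $k$, the factors of (8) other than $\mathcal E_\alpha$ contribute at most a constant $C_x$ to the Poisson integral.

Let $M=\mu([\frac12\min_Ib,\ 2\max_Ib])$ and $\mathcal E=\rho M+\delta/\rho\le1$. Fubini's theorem gives $\int_I\mathcal E_\alpha\,d\alpha\le C\mathcal E$. Concavity of the logarithm now yields $|\Phi(x)|\le C_x\mathcal E^{\theta_x}$, and so
$$\int e^{-xz}(1-e^{-z})\,d\mu=\Phi(x)-\Phi(x+1)\le C_x\,\mathcal E^{\theta_x}. \tag{9}$$

**Step 4: bootstrap.** Choose $x$ with $\theta_x\ge1-\eta$. The left side of (9) is at least $c_xM$. Hence
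$$\mathcal E\le C\delta^\eta\mathcal E^{1-\eta}+\delta^{1-\eta}.$$
If the first term is the larger, then $\mathcal E\le C\delta$. Otherwise $\mathcal E\le2\delta^{1-\eta}$. In both cases, (9) at $x=1$ gives $V_T\le C\delta^{(1-\eta)\theta}\le C\delta^{\theta-\eta}$. ∎

*Proof (full) of part 2.* Fix $\omega<\Omega$ with $\vartheta:=\frac2\pi\arctan(1/\omega)<\theta+\eta$, and let $\lambda$ be large. Constants below do not depend on $\lambda$ or on $L\le\bar L$. Hats denote Laplace transforms.

**Step 1: a nonnegative function.** Let $v$ be the power series solution of the Coulomb equation
$$v''+Qv=0,\qquad Q(z)=\omega^2-\frac{2\lambda\omega}{\pi z},\qquad v(0)=0,\quad v'(0)=e^{-\lambda}.$$
Since $Q$ increases to $\omega^2$, the quantity $v^2+v'^2/Q$ is eventually nonincreasing. So $v,v',v''$ are bounded on $[0,\infty)$.

Multiply the equation by $z$ and take Laplace transforms. The function $G=(s^2+\omega^2)\hat v$ satisfies $G'=-\frac{2\lambda\omega}\pi G/(s^2+\omega^2)$ and $G(+\infty)=e^{-\lambda}$. Thus $u(z)=\int_0^zv$ has
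$$\hat u(s)=\frac{\exp\big(-\frac{2\lambda}\pi\arctan\frac s\omega\big)}{s(s^2+\omega^2)},\qquad\operatorname{Re}s>0. \tag{10}$$

We claim $u\ge0$. At a positive zero $z_*$ of $v$, put $v_\pm(x)=|v(z_*\pm x)|$. These start from $0$ with equal slopes. While both are positive,
$$(v_+'v_--v_+v_-')'=\big(Q(z_*-x)-Q(z_*+x)\big)v_+v_-<0 .$$
So $v_+/v_-$ decreases from $1$, and each arch of $|v|$ lies under the reflection of the previous one. The signed areas of the arches alternate, decrease in size, and begin with a positive one. Hence $u\ge0$. Being analytic and nonzero, $u$ is positive almost everywhere.

**Step 2: localization.** Let $f_0(z)=u(z)\,e^{-z/\lambda}e^{-z^2/(2\lambda^2)}$ for $z\ge0$, and $f_0=0$ for $z<0$.

For $x\in\{0,1\}$, the probability density proportional to $u(z)e^{-(x+1/\lambda)z}$ has second moment $(\hat u''/\hat u)(x+1/\lambda)$, which is $O(\lambda^2)$ by (10). By Jensen's inequality, the Gaussian factor changes its integral only by a bounded factor. Thus
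$$\int f_0\asymp\lambda,\qquad\int f_0(z)e^{-z}dz\asymp e^{-\vartheta\lambda}. \tag{11}$$

With $\mathcal N$ a standard normal variable,
$$\hat f_0(i\xi)=\mathbb E\,\hat u\big(1/\lambda+i(\xi+\mathcal N/\lambda)\big).$$
On the line $\operatorname{Re}s=1/\lambda$ we have $|\hat u|\le\hat u(1/\lambda)\le C\lambda$.

Fix $\omega'\in(\omega,\Omega)$. In the region $|\operatorname{Im}s|\ge\omega'$, the function $\arctan(s/\omega)$ has bounded derivative, and its real part is $\pi/2$ on the imaginary axis. So $|\hat u(s)|\le Ce^{-\lambda}|\operatorname{Im}s|^{-3}$ on that part of the line.

For $|\xi|\ge\Omega$, the event $|\mathcal N|/\lambda>(1-\omega'/\Omega)|\xi|$ has probability at most $2e^{-c\lambda^2\xi^2}$. Combining these bounds,
$$|\hat f_0(i\xi)|\le Ce^{-\lambda}|\xi|^{-3}\qquad(|\xi|\ge\Omega). \tag{12}$$

Let $N=\lambda^2$, and let $f$ be the restriction of $f_0$ to $[0,N]$, normalized to a probability density. The discarded mass is $O(\lambda e^{-\lambda^2/2})$.

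**Step 3: exact uniformity modulo $L$.** For $L\le\bar L$, let $\Pi_L(z)=L\sum_{j\in\mathbb Z}f(z+jL)$, which is positive almost everywhere. The same periodization of $f_0$ has Fourier coefficients $\hat f_0(2\pi ik/L)$, and $|2\pi k/L|\ge|k|\Omega$. By (11), (12) and the bound on the discarded mass,
$$\frac1L\int_0^L|\Pi_L-1|\le Ce^{-\lambda}.$$
The probability density $f_L=f/\Pi_L$ is supported in $[0,N]$ and satisfies
$$\sum_{j\in\mathbb Z}f_L(z+jL)=\frac1L\ \text{ a.e.},\qquad\|f_L-f\|_1=\frac1L\int_0^L|\Pi_L-1|\le Ce^{-\lambda}.$$

**Step 4: a uniform factor.** Let $\Sigma(z)=\sum_{j\ge0}f_L(z-jL)$. Almost everywhere, $0\le\Sigma\le1/L$, with $\Sigma=0$ for $z<0$ and $\Sigma=1/L$ for $z>N$. So
$$\phi_L(z)=\frac LN\big(\Sigma(z)-\Sigma(z-N)\big)$$
is nonnegative and supported in $[0,2N]$. Since $\int_{z-L}^z\Sigma=\int_{-\infty}^zf_L$, we have
$$\phi_L*\mathrm{Unif}(0,L)=f_L*\mathrm{Unif}(0,N).$$
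In particular, $\phi_L$ is a probability density.

Give group $g$ the depth law $f_{L_g}*\mathrm{Unif}(1,N+1)$. It is holdable at $\alpha_g$ by Proposition 3.4(1), and any two such laws are within total variation $Ce^{-\lambda}$.

All depths are at least $1$, so $V\ge(1-e^{-1})\,\mathbb Ee^{-Z}$. By (11) and Step 3,
$$V\ge\frac cN\Big(\frac{e^{-\vartheta\lambda}}{\lambda}-Ce^{-\lambda}\Big)\ge c\,\lambda^{-3}e^{-\vartheta\lambda}.$$
Taking $\lambda=\log(C/\varepsilon)$ gives $V\ge\varepsilon^{\theta+\eta}$ for all small $\varepsilon$. ∎
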